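# AN EXPONENTIAL LOWER BOUND FOR GAP-MONOTONE DESCENT ON THE TANABE–TODD–YE POTENTIAL

Claude

*Autonomous unpublished manuscript*

The potential function $(n+\rho)\ln x^{\mathrm T}s-\sum\ln x_is_i$ yields $O(\sqrt n\,L)$-iteration algorithms for linear programming when $\rho$ is about $\sqrt n$. We ask how many straight steps are needed to descend it if the directions are arbitrary and the solution is known in advance. For $\rho\ge n$ one step suffices. For $\rho\le(1/6-\epsilon)n$ we construct problems, with very large data, on which every polygonal path from a specified central point to an optimal solution has $2^{\Omega(n)}$ segments if neither the potential nor the duality gap increases along it. No neighborhood of the central path is imposed. In contrast, for $1\le\rho\le n$, any central point of any problem is joined to an optimal solution by $O(n^3\ln n/\rho)$ segments on which the potential never exceeds its initial value.

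## 1. Introduction.

We study the number of steps that an interior method must take on the problem

$$\min\ g^{\mathrm T}x,\qquad Ax=b,\qquad x\ge0,$$

where $x\in\mathbb R^n$. We write $s$ for the vector of dual slacks and $L$ for the input size. There are two standard ways to control the steps:

(i) keep them in a neighborhood of the central path; or

(ii) make them reduce a potential function, as Karmarkar [6] did.

For primal-dual methods of type (ii), the usual function is that of Tanabe [11] and Todd and Ye [12],

$$\phi(x,s)=(n+\rho)\ln x^{\mathrm T}s-\sum_i\ln x_i-\sum_i\ln s_i .\tag{1.1}$$

The value $\rho=n+1$ gives Karmarkar's function for the combined primal-dual problem. Todd and Ye lowered $\rho$ to about $\sqrt n$ and obtained an $O(\sqrt n\,L)$-iteration method. Ye [14] and Kojima, Mizuno and Yoshise [8] then reached the same bound without any centering condition.

The limits of type (i) are well understood. Allamigeon, Benchimol, Gaubert and Joswig [1] found problems on which every polygonal path through a wide neighborhood has exponentially many segments. Their result was extended to other barriers by Allamigeon, Gaubert and Vandame [3] (see also Zong, Lee and Yue [15]), and to Markov decision processes by Kaul and Végh [7]. Allamigeon, Dadush, Loho, Natura and Végh [2] gave an algorithm that matches the least number of segments up to a polynomial factor. The bounds of [1], [3] and [7] allow arbitrary directions but require a neighborhood. The lower bounds that we know for type (ii), such as those of Bertsimas and Luo [4] and Todd and Ye [13], concern particular search directions.

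Our question comes from the homogeneous form of (1.1) in [12, (4.1)]. There the homogenizing variable $\tau$ enters through the term $-(\rho-n)\ln\tau$, which has the wrong sign for a barrier when $\rho<n$. Todd and Ye point this out, and it does their analysis no harm. However, when $\rho\ge n$ the potential is monotone on the segment from any interior point to an optimal solution, and this property is lost when the sign changes. How many segments does it take to replace that one?

The answer can be exponential. If $n\ge6\rho+210$, there are a problem and a central starting point for which more than

$$2^{(n-6\rho)/63-3}$$

segments are needed by any path to an optimal solution along which both $\phi$ and the duality gap are nonincreasing (Theorem 1 and Corollary 1). The same holds if $\phi$ and the logarithm of the gap may rise within each step by an amount fixed before the data are chosen. The bound therefore covers gap-reducing methods of type (i), as well as gap-reducing descent methods of type (ii) that use no neighborhood. No choice of directions gives such a method an iteration bound polynomial in $n$ alone. The data depend on a parameter that must be sufficiently large, and we do not estimate it.

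The earlier exponential bounds show that a certain region contains no short path. For the level set of $\phi$, that approach cannot succeed. When $1\le\rho\le n$, the set $\{\phi\le\phi(z^0)\}$ defined by a central point $z^0$ always contains a path from $z^0$ to an optimal solution with $O(n^3\ln n/\rho)$ segments, whatever the data (Theorem 2). For $\rho=\sqrt n$ this is $O(n^{2.5}\ln n)$.

In §2 we define descent paths and compare them with path following. The hard problems are built in §§3 and 4. The lower bound is stated in §5 and its proof is completed in §6. We treat level sets in §7 and comment on the hypotheses in §8.

## 2. An outline of descent and path following.

We use the symmetric formulation of [12, §3]. A *problem with $n$ variables* is a pair of affine spaces $\mathcal X=h+W$ and $\mathcal S=g+W^\perp$, where $W$ is a subspace of $\mathbb R^n$. Let $F$ be the set of nonnegative $z=(x,s)\in\mathcal X\times\mathcal S$, and let $F_+$ be the set of positive ones. We always assume $F_+\ne\varnothing$. The gap is $G(z):=x^{\mathrm T}s$, and $z\in F$ is optimal if $G(z)=0$.

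For $z,\bar z\in\mathcal X\times\mathcal S$, the orthogonality of $x-\bar x$ and $s-\bar s$ gives

$$x^{\mathrm T}\bar s+\bar x^{\mathrm T}s=G(z)+G(\bar z).\tag{2.1}$$

Thus $G$ is affine on $F$, and

$$z\le\frac{G(z)+G(\bar z)}{\min_i\bar x_i\bar s_i}\,\bar z\qquad(z\in F,\ \bar z\in F_+).\tag{2.2}$$

For each $\mu>0$ there is a unique central point $z(\mu)\in F_+$ with all $x_is_i=\mu$, and it tends to an optimal point $z(0)$ as $\mu\to0$ (see Megiddo [9]).

A *path* consists of the segments joining iterates $z^0,\dots,z^K$. The iterates lie in $F_+$, except that $z^K$ may be optimal. Statements about $\phi$ on a path refer to its points in $F_+$. For $H\ge0$, we call a path an *$H$-descent path* if, for each $l$,

(D1) $G(z^{l+1})\le\exp(H)\,G(z^l)$; and

(D2) $\phi(z'')\le\phi(z')+H$ whenever $z'$ precedes $z''$ on the segment from $z^l$ to $z^{l+1}$.

For instance, a method generates a $0$-descent path if it uses directions that reduce both $\phi$ and $G$ and never passes the first local minimizer of $\phi$ on the search line.

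If $z\in F_+$, $z^*$ is optimal and $0<\theta\le1$, then

$$\phi(\theta z+(1-\theta)z^*)=(n+\rho)\ln G(z)+(\rho-n)\ln\theta-\sum_{i=1}^{2n}\ln\bigl(z_i+(\theta^{-1}-1)z_i^*\bigr).\tag{2.3}$$

For $\rho\ge n$ no term increases as $\theta$ decreases, so the segment from $z$ to $z^*$ is a $0$-descent path.

Next suppose that $z$ lies in the wide neighborhood defined by $x_is_i\ge\eta G(z)/n$ for all $i$, where $0<\eta\le1$. Then

$$0\le\phi(z)-\rho\ln G(z)-n\ln n\le n\ln(1/\eta).\tag{2.4}$$

A path in this neighborhood with nonincreasing gap is therefore an $H$-descent path for $H=n\ln(1/\eta)$ and every $\rho\ge0$.

A problem that is hard for path following may still be easy for descent. To *pad* a problem, we adjoin variables with $x_i=1$ and with $s_i$ unrestricted in $\mathcal S$. Padding does not help path following. But each added variable contributes $\ln\theta$, plus a constant, to (2.3). Hence a problem with $n_0$ variables, padded until $\rho=\sqrt n\ge n_0$, has a $0$-descent path with one segment.

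We will also need an upper bound. The *level* of a vertex $v$ of the polyhedron $F$ is $G(v)/n$. The following is a form of the max central path argument of [2].

**LEMMA 1.** *Let $0\le\mu'<\mu$, and suppose no vertex has its level in $(\mu',\mu)$. Then the segment from $z(\mu)$ to $z(\mu')$ lies in the wide neighborhood with $\eta=1/(4n^2)$.*

**PROOF.** Let $f_i(\nu):=\max\{z_i:z\in F,\ G(z)=n\nu\}$. By (2.2), $z_i(\nu)\le f_i(\nu)\le2nz_i(\nu)$ for $\nu>0$. The graph of $f_i$ is the upper boundary of a planar projection of $F$. So $f_i$ is continuous on $[0,\infty)$ and piecewise affine, with breakpoints only at levels of vertices. Thus the inequalities extend to $\nu=0$, and $f_i$ is affine on $[\mu',\mu]$.

The point of the segment with gap $n\nu$ therefore has $z_i\ge f_i(\nu)/(2n)\ge z_i(\nu)/(2n)$ for every $i$. Its products $x_is_i$ are at least $\nu/(4n^2)$. ∎

Since $F$ has fewer than $4^n$ vertices, every central point is joined to $z(0)$ by an $H$-descent path with at most $4^n$ segments, where $H=n\ln(4n^2)$.

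The idea of the lower bound is as follows. In a very long descent step, at most $n+\rho$ of the $2n$ components can shrink in proportion to the gap. Following the central path already uses $n$ of them. We will arrange that any useful shortcut requires more than $\rho$ further components to shrink at once.

## 3. Three clocks.

Fix an integer $r\ge2$ and put $\Lambda:=2^r$. Our data depend on a number $t\ge2$, and we write $\mu=t^{-\lambda}$ with $\lambda\in[0,\Lambda]$. In §§3–6, the constants implied by $O(\cdot)$ and $\asymp$ are independent of $t$ and $\lambda$.

Let $\omega(\lambda):=1-\operatorname{dist}(\lambda,4\mathbb Z)$, so that $|\omega(\lambda)|=1-\operatorname{dist}(\lambda,2\mathbb Z)$. For $j=0,1,2$ define the *profiles*

$$m_j^\pm(\lambda):=\tfrac12\bigl(-\lambda\pm\omega(\lambda-2j/3)\bigr),$$

and let $\overline m_j$ and $\underline m_j$ be the larger and the smaller of $m_j^+$ and $m_j^-$. All these functions are continuous and piecewise affine with slopes $0$ and $-1$, and

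$$m_j^++m_j^-=\overline m_j+\underline m_j=-\lambda.\tag{3.1}$$

The right slope of $\overline m_j$ is $0$ exactly when $\lambda-2j/3\in[1,2)+2\mathbb Z$.

We read the index $j$ modulo 3. Since $|\omega|$ has period 2 and slopes $\pm1$,

$$\overline m_{j-1}\le\overline m_j+\tfrac13,\quad\text{with equality if }\lambda-2j/3\in[1,\tfrac43]+2\mathbb Z.\tag{3.2}$$

We realize the profiles by a variant of the problem of [1]. *Clock $j$* has unknowns $a_0,\dots,a_r$. With $b_0:=t^{-2j/3}$, $b_{i+1}:=a_i+b_i$ and $c_i:=2^{r-1-i}$, it is

$$\begin{aligned}&\min\ a_0,\\&a_0\ge0,\qquad b_r\ge0,\\&0\le a_{i+1}\le t^{c_i}a_i,\qquad a_{i+1}\le t^{c_i}b_i\qquad(0\le i<r).\end{aligned}$$

We regard this as a problem whose $q:=3r+2$ variables are the slacks of the inequalities, with $g$ the unit vector belonging to $a_0$. Two of the slacks are rescaled: in place of $b_r$ and $a_r$ we use

$$u_j^+:=t^{-c}b_r,\qquad u_j^-:=t^{-c}a_r,\qquad\text{where }c:=(\Lambda-1)/2-j/3.$$

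The dual variables complementary to these two are denoted by $v_j^+$ and $v_j^-$. The clock has a strictly feasible point and the unique optimal solution $a=0$, so its dual is strictly feasible as well.

**LEMMA 2.** *Let $\gamma:=2^r(q+1)$. At the central point of clock $j$ with $\mu=t^{-\lambda}$, the ratios*

$$u_j^\pm\big/t^{m_j^\pm(\lambda)}\qquad\text{and}\qquad v_j^\pm\big/t^{m_j^\mp(\lambda)}$$

*lie in $[1/\gamma,\gamma]$. Every component of this point lies between $t^{-O(1)}$ and $t^{O(1)}$.*

**PROOF.** Put $\alpha_0:=-\lambda$, $\beta_0:=-2j/3$, and

$$\alpha_{i+1}:=\min(\alpha_i,\beta_i)+c_i,\qquad\beta_{i+1}:=\max(\alpha_i,\beta_i).$$

We track sums and differences, as in [7, Lemma 6]. First, $\alpha_r+\beta_r=-\lambda+2c$. Next, $\delta_i:=\beta_i-\alpha_i$ satisfies $\delta_{i+1}=|\delta_i|-c_i$ and $|\delta_i|\le2^{r-i}$. For $i<r-2$ the number $c_i$ is a multiple of 4, so $\omega(\delta_{i+1})=\omega(\delta_i)$. As $|\delta_{r-2}|\le4$,

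$$\delta_r=\bigl||\delta_{r-2}|-2\bigr|-1=\omega(\delta_{r-2})=\omega(\lambda-2j/3).$$

Hence $\beta_r=m_j^++c$ and $\alpha_r=m_j^-+c$.

Let $(\hat x,\hat s)$ be the central point. Its gap is $q\mu$ and the optimal value is zero, so $\hat a_0\le q\mu$. By induction, $\hat a_i\le2^iq\,t^{\alpha_i}$ and $\hat b_i\le2^iq\,t^{\beta_i}$.

For the lower bounds, consider the feasible point $\tilde x$ given by $\tilde a_0=\mu$ and $\tilde a_{i+1}=\frac12t^{c_i}\min(\tilde a_i,\tilde b_i)$. It has $\tilde a_i\ge2^{-i}t^{\alpha_i}$ and $\tilde b_i\ge2^{-i}t^{\beta_i}$, and both upper bounds on $a_{i+1}$ have slack at least $\tilde a_{i+1}$. Moreover

$$\tilde x^{\mathrm T}\hat s=q\mu+\tilde a_0-\hat a_0\le(q+1)\mu,$$

so that $\hat x\ge\tilde x/(q+1)$. This proves the primal statements. The dual ones follow from $\hat x_i\hat s_i=t^{-\lambda}$ and (3.1). ∎

## 4. Coupling and replication.

We first link the clocks in a cycle, on both the primal and the dual side. Let $(\hat{\mathcal X},\hat{\mathcal S})$ be their direct sum. Put $\kappa:=t^{-1/3}/(4\gamma^2)$, and define a matrix $R$ with three rows by

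$$(R\hat x)_j:=u_j^++u_j^--\kappa(u_{j-1}^++u_{j-1}^-).$$

On dual vectors, $R$ gives the same expression in the $v$'s. The *coupled problem* is

$$\begin{aligned}\mathcal X'&:=\{(x,\ y,\ R\hat x):\ x=\hat x-R^{\mathrm T}y,\ \ \hat x\in\hat{\mathcal X},\ y\in\mathbb R^3\},\\ \mathcal S'&:=\{(s,\ Rs,\ \pi):\ s=\hat s-R^{\mathrm T}\pi,\ \ \hat s\in\hat{\mathcal S},\ \pi\in\mathbb R^3\}.\end{aligned}\tag{4.1}$$

The inner product of the two displayed vectors is $\hat x^{\mathrm T}s+\hat x^{\mathrm T}R^{\mathrm T}\pi=\hat x^{\mathrm T}\hat s$. The same identity holds for directions, and each dimension has grown by three. So (4.1) is a problem in the sense of §2, with $9r+12$ variables.

From now on $u_j^\pm$ and $v_j^\pm$ denote the components of $x$ and $s$ in (4.1). Every feasible point satisfies

$$\begin{aligned}u_j^++u_j^-+4y_j&\ge\kappa(u_{j-1}^++u_{j-1}^-),\\ v_j^++v_j^-&\ge\kappa(v_{j-1}^++v_{j-1}^-).\end{aligned}\tag{4.2}$$

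The second line is $Rs\ge0$. The first follows from $Rx+RR^{\mathrm T}y=R\hat x\ge0$ and $y\ge0$, because $RR^{\mathrm T}$ has diagonal entries $2+2\kappa^2\le4$ and off-diagonal entries $-2\kappa$.

Next we give the variables $u_j^\pm$ a large multiplicity $k$. Repeated constraints are a familiar device (see Deza, Nematollahi and Terlaky [5]), but plain repetition would let the dual copies shrink a few at a time. We therefore replace $u_j^\pm$ and $v_j^\pm$ by

$$x_{ji}^\pm:=u_j^\pm+\xi_{ji},\qquad s_{ji}^\pm:=v_j^\pm/k\pm\xi'_{ji}\qquad(i=1,\dots,k),\tag{4.3}$$

where $\xi_j$ and $\xi'_j$ range over the vectors in $\mathbb R^k$ whose components sum to zero. Then

$$\sum_i(x_{ji}^+s_{ji}^++x_{ji}^-s_{ji}^-)=u_j^+v_j^++u_j^-v_j^-,$$

and each dimension grows by $3(k-1)$. So we again have a problem, now with $6k+9r+6$ variables. Summing (4.3) over $i$ shows that its feasible points give feasible points of the coupled problem, so (4.2) remains valid. For $n\ge6k+9r+6$, we pad it to $n$ variables and call the result $(PD_t)$. Its data are rational when $t$ is the sixth power of an integer.

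The components in (4.3) fall into twelve *groups* of size $k$, according to the side (primal or dual), the index $j$ and the sign. We assign the profile $m_j^\pm$ to the group $x_j^\pm$, and the profile $m_j^\mp$ to the group $s_j^\pm$. The two groups with the same side and index form a *block*. Thus there are six blocks, and a block of index $j$ has one group with each of the profiles $m_j^+$ and $m_j^-$. Its *predecessor* is the block of index $j-1$ on the same side.

**LEMMA 3.** *For each $\lambda\in[0,\Lambda]$, the problem $(PD_t)$ has a point $\bar z(\lambda)\in F_+$ with all products $\bar x_i\bar s_i\asymp t^{-\lambda}$. At this point $y_j\asymp t^{\underline m_j(\lambda)}$, the components of a group with profile $m$ are $\asymp t^{m(\lambda)}$, and all components lie between $t^{-O(1)}$ and $t^{O(1)}$.*

**PROOF.** Take $(\hat x,\hat s)$ from Lemma 2, and set $y_j=\pi_j=t^{\underline m_j}/(16\gamma)$. By (3.1) and (3.2) we have $\underline m_{j+1}\le\underline m_j+\frac13$, so $\kappa y_{j+1}\le y_j$. The entries of $R^{\mathrm T}y=R^{\mathrm T}\pi$ in the positions of $u_j^\pm$ equal $y_j-\kappa y_{j+1}\in[0,y_j]$, and its other entries vanish. Hence $u_j^\pm$ and $v_j^\pm$ are between $15/16$ and $1$ times their values in Lemma 2.

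Using (3.2) again, both $(R\hat x)_j$ and $(Rs)_j$ are at most $2\gamma t^{\overline m_j}$ and at least

$$\frac{15}{16\gamma}t^{\overline m_j}-2\gamma\kappa\,t^{\overline m_{j-1}}\ge\frac7{16\gamma}t^{\overline m_j}.$$

By (3.1), the six new products in (4.1) are $\asymp t^{-\lambda}$. Finally take $\xi=\xi'=0$, and take $s_i=t^{-\lambda}$ for the padding variables. ∎

The next lemma contains the properties of $(PD_t)$ that drive the argument. For $\zeta\in\mathbb R^{2n}$ and a block $\mathcal B$, write $V_{\mathcal B}:=\max_{i\in\mathcal B}\zeta_i$.

**LEMMA 4.** *Let $t\to\infty$ along a sequence, and let $z_t$ be a strictly feasible point of $(PD_t)$. Suppose $\log_tz_t\to\zeta\in\mathbb R^{2n}$ and $\log_tG(z_t)\to-\lambda$, where $\lambda\in[0,\Lambda]$. Let $\mathcal B$ be a block with index $j$ and predecessor $\mathcal B'$.*

(a) *If $i$ belongs to a group with profile $m$, then $\zeta_i\le m(\lambda)$. In particular, $V_{\mathcal B}\le\overline m_j(\lambda)$.*

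(b) *If $V_{\mathcal B}=\overline m_j(\lambda)>\underline m_j(\lambda)$, then $\zeta_i=\overline m_j(\lambda)$ throughout the group of $\mathcal B$ whose profile is larger at $\lambda$.*

(c) *$V_{\mathcal B'}\le\max\{V_{\mathcal B},\underline m_j(\lambda)\}+\frac13$.*

**PROOF.** By (2.2) and Lemma 3, $z_t\le t^{o(1)}\bar z(\lambda)$. This gives (a), and it shows that the limiting exponent of $y_j$ is at most $\underline m_j(\lambda)$.

The components of a block sum to $k(u_j^++u_j^-)$ on the primal side and to $v_j^++v_j^-$ on the dual side. So (c) follows from (4.2).

In (b), part (a) shows that $V_{\mathcal B}$ is attained in the group with the larger profile. By (4.3), the difference of two components of this group equals, up to sign, a difference of two components of the other group. It is thus at most $t^{\underline m_j(\lambda)+o(1)}$ in absolute value, and all $k$ components have the same limiting exponent. ∎

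## 5. The lower bound.

We can now state the main result.

**THEOREM 1.** *Let $\rho\ge0$ and $H\ge0$, and let $r\ge2$ and $n\ge6\rho+63r+84$ be integers. Put $k:=\lfloor(n+\rho)/7\rfloor+1$. For all sufficiently large $t$, every $H$-descent path of $(PD_t)$ that starts at a point with*

$$\tfrac12\le x_is_i\le2\quad\text{for all }i\tag{5.1}$$

*and ends at a point with gap at most $t^{-\Lambda}$ has more than $\Lambda=2^r$ segments.*

The choice of $k$ gives $6k+9r+6\le n$, so $(PD_t)$ is defined. It also gives

$$7k>n+\rho.\tag{5.2}$$

Taking $r$ as large as possible, we obtain

**COROLLARY 1.** *Let $\rho\ge0$, $H\ge0$ and $n\ge6\rho+210$. There is a problem with $n$ variables and rational data on which every $H$-descent path from $z(1)$, or from any other point satisfying (5.1), to an optimal solution has more than $2^{(n-6\rho)/63-3}$ segments.*

Together with Lemma 1, this shows that the worst-case number of segments needed from a central point is $2^{\Theta(n)}$ when $H\ge n\ln(4n^2)$ and $0\le\rho\le(1/6-\epsilon)n$ for a fixed $\epsilon>0$.

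We reduce Theorem 1 to two lemmas. The first passes to a logarithmic limit, following [1], and records what the descent conditions become.

**LEMMA 5.** *Suppose that for arbitrarily large $t$ there is a path as in Theorem 1 with at most $K$ segments, where $K$ is fixed. Then there are numbers $0=\lambda^0\le\dots\le\lambda^K=\Lambda$ and a function $\zeta:[0,\Lambda)\to\mathbb R^{2n}$ with the following properties.*

(i) *On each interval $[\lambda^l,\lambda^{l+1})$, every $\zeta_i$ is the maximum of a constant and an affine function of slope $-1$.*

(ii) *Every $\zeta_i(\lambda)+\lambda$ is nondecreasing on $[0,\Lambda)$.*

(iii) *At each $\lambda$, at most $n+\rho$ components of $\zeta$ have right slope $-1$.*

(iv) *For each $\lambda$, the vector $\zeta(\lambda)$ satisfies* (a)–(c) *of Lemma 4. Also $\zeta_i(0)=m(0)$ whenever $i$ belongs to a group with profile $m$.*

Individual components of $\zeta$ may be well below their central values. The second lemma says that the block maxima cannot be.

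**LEMMA 6.** *If (5.2) holds and $\zeta$ satisfies* (i)–(iv), *then $V_{\mathcal B}(\lambda)=\overline m_j(\lambda)$ for every block $\mathcal B$ of index $j$ and every $\lambda\in[0,\Lambda)$.*

**PROOF OF THEOREM 1.** If the theorem fails, Lemma 5 applies with $K=\Lambda$. By (i), each $V_{\mathcal B}$ is convex on each interval $[\lambda^l,\lambda^{l+1})$. By Lemma 6, so is each $\overline m_j$. But the slope of $\overline m_j$ drops from $0$ to $-1$ at every point of $2j/3+2\mathbb Z$. Hence every multiple of $2/3$ in $(0,\Lambda)$ is one of the $\lambda^l$. This gives $K\ge3\Lambda/2$, a contradiction. ∎

## 6. Analysis.

It remains to prove Lemmas 5 and 6.

**PROOF OF LEMMA 5.** Stop each path at its first point with gap $t^{-\Lambda}$. This point lies in $F_+$. Repeat an iterate if necessary, so that there are exactly $K$ steps. Then (D1) gives

$$t^{-\Lambda}\le G(z^l)\le2n\exp(KH).$$

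Applying (2.2) in both directions to $z^0$ and $\bar z(0)$, we get $z^0\asymp\bar z(0)$. Applying it to $z^l$ and $z^0$, we get $z^l\le O(1)z^0$. By (D2), $\phi(z^l)\le\phi(z^0)+KH$, and therefore

$$\sum_i\ln(z_i^l/z_i^0)\ge-O(\ln t).$$

It follows that the vectors $\log_tz^l$ are bounded. Pass to a sequence $t\to\infty$ along which

$$\log_tz^l\to\zeta^l,\qquad\log_tG(z^l)\to-\lambda^l\qquad(l=0,\dots,K).$$

Then $\lambda^0=0$ and $\lambda^K=\Lambda$, and (D1) gives $\lambda^l\le\lambda^{l+1}$.

Fix $l$ and put $\Delta:=\lambda^{l+1}-\lambda^l$. For $\sigma\ge0$ consider the point

$$\tfrac12t^{-\sigma}z^l+\bigl(1-\tfrac12t^{-\sigma}\bigr)z^{l+1},\tag{6.1}$$

which moves forward along the segment as $\sigma$ increases. Its components have limiting exponents $\max\{\zeta_i^l-\sigma,\zeta_i^{l+1}\}$. Since $G$ is affine, its gap has limiting exponent $\max\{-\lambda^l-\sigma,-\lambda^{l+1}\}$. So its potential, divided by $\ln t$, tends to

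$$f(\sigma):=(n+\rho)\max\{-\lambda^l-\sigma,-\lambda^{l+1}\}-\sum_i\max\{\zeta_i^l-\sigma,\zeta_i^{l+1}\}.$$

Because $H/\ln t\to0$, condition (D2) makes $f$ nonincreasing.

For $\sigma\ge\Delta$ the first term of $f$ is constant. No term of the sum can then still be decreasing, so

$$\zeta_i^l+\lambda^l\le\zeta_i^{l+1}+\lambda^{l+1}\quad\text{for all }i.\tag{6.2}$$

For $0\le\sigma<\Delta$, the right derivative of $f$ is

$$-(n+\rho)+\#\{i:\zeta_i^l-\sigma>\zeta_i^{l+1}\}\le0.\tag{6.3}$$

Now define

$$\zeta_i(\lambda):=\max\{\zeta_i^l-(\lambda-\lambda^l),\ \zeta_i^{l+1}\}\qquad(\lambda^l\le\lambda<\lambda^{l+1}).$$

Property (i) is immediate, and (iii) is (6.3). On $[\lambda^l,\lambda^{l+1})$ the function $\zeta_i(\lambda)+\lambda$ is nondecreasing and lies between the two sides of (6.2). Since (6.2) holds for every $l$, including those with $\Delta=0$, this proves (ii) and shows that $\zeta(0)\ge\zeta^0$.

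Lemma 4, applied to (6.1) with $\sigma=\lambda-\lambda^l$, gives the first part of (iv). For $i$ in a group with profile $m$ we have $\zeta_i^0=m(0)$, because $z^0\asymp\bar z(0)$. The second part of (iv) now follows from $\zeta(0)\ge\zeta^0$ and (a). ∎

**PROOF OF LEMMA 6.** Suppose the conclusion is false, and let $\lambda^*$ be the infimum of the $\lambda$ at which it fails. The conclusion holds at $\lambda^*$ itself. If $\lambda^*=0$, this is (iv). Otherwise it follows from (a) and (ii) on letting $\lambda\uparrow\lambda^*$. Thus it holds on $[0,\lambda^*]$.

Choose $0<\epsilon<1/3$ so small that $I:=[\lambda^*,\lambda^*+\epsilon]$ lies in $[0,\Lambda)$ and all the functions $\zeta_i$, $V_{\mathcal B}$, $m_j^\pm$, $\overline m_j$ and $\underline m_j$ are affine on $I$. Each has slope $0$ or $-1$ there, and in the second case we say that it *falls*. We will find $7k$ falling components of $\zeta$.

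By (3.1), exactly one group in each block has a falling profile. Consider such a group, with index $j$ and profile $m$. Let $\lambda'$ be the least number in $[0,\lambda^*]$ such that $m$ has slope $-1$ on $[\lambda',\lambda^*+\epsilon]$. Either $\lambda'=0$, or the term $\pm\omega$ in $m$ takes its maximum value $1$ at $\lambda'$. In the latter case

$$m(\lambda')=\overline m_j(\lambda')=\underline m_j(\lambda')+1.$$

By (iv) in the first case and (b) in the second, $\zeta_i(\lambda')=m(\lambda')$ throughout the group. On $[\lambda',\lambda^*+\epsilon]$, property (ii) then gives $\zeta_i\ge m$, while (a) gives $\zeta_i\le m$. So the whole group falls. This accounts for $6k$ components.

By the choice of $\lambda^*$, the conclusion fails somewhere on $I$ for some block $\mathcal B$, say of index $j$. For any such block, $V_{\mathcal B}$ falls and $\overline m_j$ is constant on $I$. We claim that $\mathcal B$ can be chosen so that

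$$\overline m_j(\lambda^*)>\underline m_j(\lambda^*).\tag{6.4}$$

If (6.4) does not hold, then $\lambda^*-2j/3$ is an odd integer. The functions $V_{\mathcal B}$ and $\underline m_j$ agree at $\lambda^*$ and both fall, so they agree on $I$. By (c) and the equality case of (3.2), the predecessor satisfies

$$V_{\mathcal B'}\le\underline m_j+\tfrac13<\overline m_j+\tfrac13=\overline m_{j-1}\qquad\text{on }I\setminus\{\lambda^*\}.$$

So the conclusion also fails for $\mathcal B'$. Since $\lambda^*-2(j-1)/3$ is not an integer, $\mathcal B'$ satisfies (6.4). This proves the claim.

By (6.4) and (b), the $k$ components in the group of $\mathcal B$ with the larger profile all equal $V_{\mathcal B}$ at $\lambda^*$. They are bounded above by $V_{\mathcal B}$, which falls, so they fall too. The profile of this group agrees with $\overline m_j$ near $\lambda^*$ and is therefore constant on $I$. Hence the group is not one of the six already counted.

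We have found $7k$ falling components, which contradicts (iii) and (5.2). ∎

## 7. Short paths in a level set.

A $0$-descent path stays in the set $\{\phi\le\phi(z^0)\}$. We now show that this confinement alone never forces many segments.

**THEOREM 2.** *Let $n\ge2$ and $1\le\rho\le n$. For every problem with real data and $F_+\ne\varnothing$, and every central point $z^0$, there is a path from $z^0$ to an optimal solution with $O(n^3\ln n/\rho)$ segments along which $G$ decreases and $\phi\le\phi(z^0)$. The implied constant is absolute.*

Divide each component by its value at $z^0$. As $z^0$ is central, this preserves the orthogonality in §2, and it changes $\phi$ only by a constant. We may therefore assume that $z^0=z(1)=e$, the vector of ones, so that $\phi(z^0)=(n+\rho)\ln n$.

There may be exponentially many vertex levels, but they occupy only polynomially many doubly logarithmic scales. The proof adapts the counting argument that Strassen [10] used for polynomials with rapidly growing coefficients.

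**LEMMA 7.** *Let $N:=2n^2+2$ and $D:=N^2$. There do not exist positive vertex levels $\mu_1,\dots,\mu_N$ with $\mu_1\le1/2$ and $\mu_{i+1}\le\mu_i^D$ for all $i<N$.*

**PROOF.** Let $A$ and $B$ have full row rank and null spaces $W$ and $W^\perp$. Together they have $p:=n^2$ entries. With $C:=\operatorname{diag}(A,B)$ we have $F=\{z\ge0:Cz=Ce\}$, and (2.1) gives $G(z)=e^{\mathrm T}z-n$.

Suppose the levels exist. By Cramer's rule, $\mu_i$ is the value at the data of a ratio $P_i/Q_i$ of integer polynomials in these $p$ entries, where $Q_i$ does not vanish at the data. Both polynomials have degree at most $n$. Both have norm at most $2n^2\,n!\le2^{N-2}$, where the norm is the sum of the absolute values of the coefficients.

Consider the products $\mu^\alpha:=\prod_i\mu_i^{\alpha_i}$ for $\alpha\in\{0,\dots,D-1\}^N$. If $i$ is the last index at which $\alpha'$ and $\alpha$ differ, and $\alpha_i'>\alpha_i$, then

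$$\mu^{\alpha'}/\mu^\alpha\le\mu_i\prod_{l<i}\mu_l^{-(D-1)}\le\mu_1\le\tfrac12.$$

Thus, in decreasing order, each product is at most half the preceding one. Different sets $E$ of exponent vectors therefore have different sums $\sum_{\alpha\in E}\mu^\alpha$. It follows that the $2^{D^N}$ integer polynomials

$$\sum_{\alpha\in E}\ \prod_{i=1}^NP_i^{\alpha_i}Q_i^{D-\alpha_i}$$

take different values at the data, and so are distinct.

Each of them has degree at most $nND$ and norm at most $D^N2^{(N-2)ND}\le2^{(N-1)ND}$. So at most $(2nND)^p$ monomials are available, and each coefficient has at most $2^{N^2D}$ possible values. Since $2nN<D$, we obtain

$$D^N\le N^2D\,(2nND)^p<D^{2p+2}=D^N,$$

a contradiction. ∎

**LEMMA 8.** *Let $w:=1+\rho/n$ and $0\le\mu'<\mu\le1$. Then $\phi\le\phi(z^0)$ on the segment from $z(\mu)$ to $z(\mu')$ in each of the following cases:*

(a) *$\mu=1$ and $\mu'=1/w$;*

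(b) *$\mu'\ge\mu^w$;*

(c) *$\mu\le(4n^2)^{-n/\rho}$, and no vertex has its level in $(\mu',\mu)$.*

**PROOF.** Case (c) follows from Lemma 1 and (2.4). For the other cases, let $z=(1-\theta)z(\mu)+\theta z(\mu')$. The Cauchy–Schwarz inequality gives

$$x_is_i\ge d:=\bigl((1-\theta)\sqrt\mu+\theta\sqrt{\mu'}\bigr)^2\ge\mu'.$$

Hence $\phi(z)-\phi(z^0)\le(n+\rho)\ln\mu-n\ln\mu'$, which proves (b).

In case (a), put $\delta:=1-\mu'$, so that $\delta/\mu'=\rho/n$. Then

$$G(z)/n=1-\theta\delta=d+\theta(1-\theta)\bigl(1-\sqrt{\mu'}\bigr)^2\le d+\theta\delta^2.$$

Consequently

$$\phi(z)-\phi(z^0)\le\rho\ln(1-\theta\delta)+n\ln(1+\theta\delta^2/\mu')\le\theta\delta(-\rho+n\delta/\mu')=0.\qquad∎$$

**PROOF OF THEOREM 2.** All iterates will be of the form $z(\mu)$. One step of type (a) reaches $\ln(1/\mu)=\ln w\ge\rho/(2n)$. A step of type (b) multiplies $\ln(1/\mu)$ by any factor up to $w$. So $O((n/\rho)\ln n)$ steps bring $\mu$ down to $(4n^2)^{-n/\rho}\le1/2$.

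We then proceed in rounds. In round $i$, let $\mu_i$ be the largest vertex level not exceeding the current $\mu$. It exists because some vertex is optimal. Move to $z(\mu_i)$ by at most one step of type (c), and stop if $\mu_i=0$. Otherwise continue to $z(\mu_i^D)$ by $O((n/\rho)\ln D)$ steps of type (b).

By Lemma 7 there are at most $N=O(n^2)$ rounds. Since $\ln D=O(\ln n)$, the bound follows. ∎

## 8. Discussion.

Lowering $\rho$ from $n+1$ to $\sqrt n$ improves the guaranteed iteration count from $O(nL)$ to $O(\sqrt n\,L)$. Theorem 1 shows what is given up: the number of straight descents that may be necessary rises from one to $2^{\Omega(n)}$. The two facts are consistent because the input size of $(PD_t)$ is at least exponential in $n$. Unlike [1] and [7], we obtain no explicit value of $t$. Theorem 2, for its part, is an existence statement, since its path uses exact central points and vertex levels.

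The constant $1/6$ comes from the six blocks. At the moment when the two profiles of a block cross, (4.3) does not force either group to move as a unit, and the block is held up by its predecessor through (4.2). Three phases are used so that the predecessor is then strictly inside one of its constant stretches. We do not know the worst case for $n/6\le\rho<n$.

Some condition like (D2) is unavoidable when the directions are arbitrary. For $\rho>0$ the potential tends to $-\infty$ on the segment to a strictly complementary solution, so a decrease from each iterate to the next gives no lower bound by itself. Accordingly, Theorem 1 does not cover line searches that cross rises of $\phi$ of unbounded height. Nor does it cover a rounding procedure that leaves the path to guess a solution.

Condition (D1) is what orders the numbers $\lambda^l$ in Lemma 5, and our proof depends on it. It holds for the search directions of [8] and [12], which reduce the gap. We leave open whether a path that always lowers the potential, but sometimes raises the gap by a very large factor, can reach an optimal solution of every problem in a number of segments polynomial in $n$.
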